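\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\poly}{\operatorname{poly}}

\title{Active Learning Multivariate Polynomial Threshold Functions\\ with Derivative Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben-Eliezer, Hopkins, Yang, and Yu showed that signs of derivatives suffice to actively learn univariate polynomial threshold functions (PTFs). They proved that this fails in the worst case in two variables, and asked whether distributional assumptions can help. We show that they do, in every dimension and degree. Under the uniform distribution on a cube or the standard Gaussian, every degree-$d$ PTF in $m$ variables can be reliably learned from $O(dD\log(1/\eps))+d^{O(m)}$ signs of partial derivatives at sample points, where $D=\binom{m+d}{d}$. Labels alone require $\Omega(1/\eps)$ queries. On the cube, the first term is optimal up to a factor $O(d)$, and a term $d^{\Omega(m)}$ is necessary for every $d\ge3$, while quadratics need only $O(m^2\log(m/\eps))$ queries. Finally, we prove that perfectly labeling $n$ uniform points in the square takes $\Omega(n^{1/4})$ derivative queries even for quadratics. Perfect and active learning are therefore exponentially far apart once the distribution is fixed.
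\end{abstract}

\section{Introduction}
An active learner chooses which examples to have annotated, in the hope of reaching error $\eps$ with about $\log(1/\eps)$ questions instead of $1/\eps$. For curved decision boundaries there is a simple obstacle. A quadratic can be negative on a region of mass $\eps$ located anywhere in the domain, and positive labels elsewhere give no hint of where to look. The obstacle remains if the data is uniformly distributed, and even if the learner may ask about any point it likes.

Ben-Eliezer, Hopkins, Yang, and Yu (BHYY) \cite{BHYY} proposed a way around it: let the learner ask for the signs of the \emph{derivatives} of the underlying polynomial at a sample point. On the line this works for every distribution. Two points at which all derivatives have the same signs enclose an interval of monotonicity, and this leads to an algorithm that labels any $n$ points with $O(d^3\log n)$ queries. In the plane, BHYY found $n$ points on which quadratics require $\Omega(n)$ queries, even with the signs of the gradient and Hessian. They left upper bounds for multivariate polynomial threshold functions (PTFs) as an open problem, and asked in particular whether distributional assumptions make them possible.

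We answer this question: \emph{derivative queries give an exponential speedup for PTFs of every degree in every dimension}, under any density that is bounded above and below on an axis-parallel box, and under Gaussians. We assume nothing about the target. Its zero set may be singular, and may have very thin or very small components.

The univariate method does not extend to this setting, and we prove that no method of its kind can. Like other algorithms based on inference dimension \cite{KLMZ}, it labels the learner's entire pool. We show that in two variables this takes polynomially many queries even under the uniform distribution. Our learner instead draws a much larger pool than it could afford to label, and runs a binary search in the space of polynomials. The main step is to show that when this search stalls, no hidden component can remain.

\subsection{Background}
Let $\cP$ be the space of real polynomials of degree at most $d\ge2$ in $m$ variables, and let $D=\binom{m+d}{d}$ be its dimension. The target is $\sgn(p)$ for an unknown $p\in\cP$. The learner receives a \emph{pool} of unlabeled points drawn independently from a distribution $\mu$. A \emph{derivative query} names a pool point $x$ and a multi-index $\alpha$, and returns the single bit $\sgn(\partial^\alpha p(x))$. Its \emph{order} is $|\alpha|$, so a query of order zero asks for a label.

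We use three notions of success. An \emph{active learner} must, with probability $1-\delta$, output a classifier with error at most $\eps$ under $\mu$. A \emph{reliable learner} \cite{RS} outputs a classifier that may abstain but is never wrong, and with probability $1-\delta$ it must abstain on mass at most $\eps$. A \emph{perfect learner} must label its whole pool without error. A reliable learner is in particular an active learner. When $\mu$ is adversarial, perfect and active learning have essentially the same query complexity \cite{EW,KLMZ}.

\subsection{Results}
Our main result is a logarithmic query bound for all multivariate PTFs.

\begin{theorem}[Learning Multivariate PTFs (Theorem~\ref{thm:main})]\label{thm:intro-main}
Let $\mu$ be the uniform distribution on $[0,1]^m$ or the standard Gaussian on $\R^m$. Degree-$d$ PTFs can be reliably learned under $\mu$ with
\[
O\big(dD\log(1/\eps)\big)+d^{O(m)}
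\]
derivative queries of order at most $d-1$. For fixed $m$ and $d$, the pool has size $\poly(1/\eps)\log(1/\delta)$.
\end{theorem}

The full statement needs only a box that carries most of the mass and on which the density is bounded above and below. The query bound depends logarithmically on the upper bound, and not at all on the lower bound. On the cube, even arbitrary yes/no questions cannot beat $(D-1)\log_2(1/\eps)-O_{m,d}(1)$. The extra factor $d$ arises when we convert margins into probabilities. In terms of the margin, our algorithm has the optimal leading constant.

\begin{theorem}[Learning with a Margin (Corollary~\ref{cor:margin}, Proposition~\ref{prop:packing})]\label{thm:intro-margin}
Fix $m$, $d$, and a norm on $\cP$. Given a sufficiently fine net of $[0,1]^m$ as the pool, the number of derivative queries needed to correctly label every $x\in[0,1]^m$ with $|p(x)|\ge\gamma\|p\|$ is
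\[
(1+o(1))\,(D-1)\log_2(1/\gamma)\qquad\text{as }\gamma\to0.
\]
The lower bound holds for arbitrary yes/no questions.
\end{theorem}

The term $d^{O(m)}$ pays for visiting the critical points of certain polynomials. It can be avoided for quadratics, the class in the lower bound of BHYY, and for no larger degree.

\begin{theorem}[Dependence on Dimension (Theorems~\ref{thm:quad} and~\ref{thm:exp})]\label{thm:intro-dim}
Under the uniform distribution on $[0,1]^m$, quadratics can be reliably learned with
\[
O\big(m^2\log(m/\eps)\big)
\]
label, gradient, and Hessian signs. For each $d\ge3$ and all large $m$, active learning requires $d^{\Omega(m)}$ derivative queries already when $\log(1/\eps)=O_d(m\log m)$.
\end{theorem}

BHYY also raised the question of whether perfect and active learning remain equivalent outside the worst case. For derivative queries they do not.

\begin{theorem}[Perfect Learning Is Exponentially Harder (Theorem~\ref{thm:pool})]\label{thm:intro-pool}
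For bivariate quadratics under the uniform distribution on the square, perfectly learning a pool of $n$ points takes $\Omega(n^{1/4})$ derivative queries in expectation. With $\poly(n)$ additional unlabeled points, the same $n$ points can be labeled without error using $O(\log n)$ expected queries.
\end{theorem}

Finally, two features of our upper bound cannot be dropped: the order of the queries, and the shape of the support.

\begin{theorem}[High Orders and Boxes Are Necessary (Theorems~\ref{thm:order} and~\ref{thm:box})]
Without queries of order $d-1$, active learning requires $\Omega_d(\eps^{-1/2})$ queries under the uniform distribution on the square. With all orders available, the uniform distribution on a convex body admits $O(\log(1/\eps))$ queries if and only if the body is an axis-parallel box.
\end{theorem}

Our results concern queries and samples, and we make no claim about running time. We leave open whether the factor $d$ in Theorem~\ref{thm:intro-main} can be removed, and what the smallest sufficient pool is. On the cube we use about $\eps^{-md}$ points, and we show that about $\eps^{-2}$ are necessary for $m=d=2$.

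\subsection{Related work}

\paragraph{Active Learning with Enriched Queries:} The closest work is \cite{BHYY}. We use their query model and their idea of handling derivatives from the highest order down. Their univariate theorem holds for every pool, so it is not a special case of ours. Other query types apply to PTFs through the embedding into halfspaces in $\R^D$. Comparisons between two points give polylogarithmic bounds under a margin assumption \cite{KLMZ} (see also \cite{HKL}), and hence for distributions under which polynomials are anti-concentrated. Region queries, which ask about a whole set at once, give logarithmic bounds for all pools \cite{KMT24}. For derivative queries with $m,d\ge2$, we know of no earlier polylogarithmic bound that holds for all targets under a distribution with a density.

\paragraph{Active Learning under Distributional Assumptions:} Homogeneous halfspaces need only logarithmically many labels under isotropic log-concave distributions \cite{BL}, and general halfspaces need only logarithmically many membership queries \cite{HKLM}. It is well known that a large pool can imitate membership queries, and that labels can be traded against unlabeled data \cite{Das}. Recent work makes this precise for halfspaces \cite{DKM,Sharma}. These results do not transfer to PTFs, because embedded points fill only an $m$-dimensional surface in $\R^D$. Indeed, membership queries already fail for intervals (see \cite{WD}). For smooth classes there are logarithmic label bounds whose constants depend on the target \cite{Friedman,BHV}. The obstacle described above shows that such bounds cannot be uniform over PTFs.

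\paragraph{Binary Search and Real Algebraic Geometry:} We find a query that halves the version space by walking from a point with a positive majority to one with a negative majority. This is the idea behind Nowak's neighborly condition \cite{Nowak} and its extension in \cite{ML}. Volume is a standard potential for such searches (see e.g.\ \cite{LPV}). What is new is that derivative information provides, in advance, a bounded set of endpoints for all the walks. The proof uses Yomdin's quantitative Sard theorem \cite{Yomdin}, and we include a short proof of the version we need. Our reliability argument controls ratios of successive derivatives, a device familiar from pseudorandomness for PTFs \cite{KM}.

\subsection{Roadmap}
Section~\ref{sec:prelims} fixes notation and collects standard facts. Section~\ref{sec:upper} gives the algorithm and proves the general upper bounds. Section~\ref{sec:quad} treats quadratics in high dimensions, and Section~\ref{sec:lower} contains the lower bounds.

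\section{Preliminaries}\label{sec:prelims}

\subsection{Polynomials and Nets}
As in \cite{BHYY}, we set $\sgn(0)=1$. Logarithms are base two, and $\eps,\delta\in(0,1/2)$. Note that $\max(m,d)<D\le(d+1)^m$ and $D\ge3$. Write $I=[0,1]^m$, let $e_i$ be the $i$th unit vector, and put
\[
\|q\|=\max_\alpha\max_{x\in I}|\partial^\alpha q(x)|\qquad(q\in\cP).
\]
For all $\alpha$ and all $x,y\in I$ we then have
\begin{equation}\label{eq:lip}
|\partial^\alpha q(x)-\partial^\alpha q(y)|\le\|q\|\cdot\|x-y\|_1.
\end{equation}
Positive scaling changes no answer, and the targets $0$ and $1$ give the same answers. In the upper bounds we therefore assume $\|p\|=1$. A \emph{$\rho$-net} is a subset of $I$ that has a point within $\ell_1$-distance $\rho$ of every point of $I$.

\subsection{Convex Bodies}
A \emph{body} is a compact convex set with nonempty interior. Our learner maintains a body $K\subset\cP$ of candidate polynomials, and measures its progress as follows.

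\begin{definition}[Settled]
A linear functional $\ell$ on $\cP$ is $\tau$-settled on $K$ if $\ell\ge-\tau$ on $K$ or $\ell\le\tau$ on $K$. A multi-index $\alpha$ is $\tau$-settled on $K$ if, for every $x\in I$, the functional $q\mapsto\partial^\alpha q(x)$ is $\tau$-settled on $K$.
\end{definition}

Being settled is preserved when $K$ shrinks. Call $c\in K$ a \emph{center} of $K$ if $c+\frac{c-q}{2D}\in K$ for all $q\in K$. It is classical that the centroid $c_0$ of a body in dimension $D$ satisfies $c_0+\frac{c_0-q}{D}\in K$ for all $q\in K$ \cite{BF}. For $c=c_0+h$, the point $c+\frac{c-q}{2D}$ is the average of this point and $c_0+(2+\frac1D)h$. Since $c_0$ is an interior point, \emph{the centers of a body contain an open set}. A center controls every settled functional.

\begin{lemma}\label{lem:dom}
Let $c$ be a center of $K$, and let $\ell$ be $\eta$-settled on $K$. For each $q\in K$ there is $\omega\in[0,3D]$ with $|\ell(q)-\omega\ell(c)|\le2D\eta$.
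\end{lemma}
\begin{proof}
Replacing $\ell$ by $-\ell$ if necessary, assume $\ell\ge-\eta$ on $K$. Applying this to $q$ and to $c+\frac{c-q}{2D}$ gives
\[
-\eta\le\ell(q)\le(2D+1)\ell(c)+2D\eta.
\]
So $\ell(q)$ is within $2D\eta$ of the segment joining $0$ to $(2D+1)\ell(c)$.
\end{proof}

\begin{lemma}\label{lem:slab}
Let $\xi,w>0$. If a body $K\subset\cP$ contains $q$ with $|\ell(q)|\ge\xi+w$, then the slab $\{|\ell|\le\xi\}$ contains at most a $2D\xi/w$ fraction of the volume of $K$.
\end{lemma}
\begin{proof}
Take coordinates in which $\ell$ is the first. For $|t|\le\xi$, the section $K\cap\{\ell=t\}$ is the base of a cone in $K$ with apex $q$ and height at least $w$. Its $(D-1)$-volume is thus at most $D\vol(K)/w$. Integrate over $t$.
\end{proof}

\subsection{Real Algebraic Geometry}
We use the following standard results.
\begin{enumerate}
\item \textbf{B\'ezout's bound} \cite{BPR}. A system of $k$ polynomials of degree at most $d-1$ in $k$ variables has at most $(d-1)^k$ common zeros at which the Jacobian is invertible.
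\item \textbf{Monotonicity} \cite{vdD}. After removing finitely many points, the domain of a semialgebraic function of one variable is a finite union of open intervals, on each of which the function is $C^1$ and either constant or strictly monotone.
\item \textbf{Quantifier elimination} \cite[Theorem 1.2]{Renegar}. Let $T=\{t\in\R:\exists z\in\R^m\,\forall z'\in\R^m\ \Phi(t,z,z')\}$, where $\Phi$ is a Boolean combination of sign conditions on $O(m)$ real polynomials of degree at most $d$. Then $T$ is defined by sign conditions on $(md)^{O(m^2)}$ univariate polynomials of degree $(md)^{O(m^2)}$. In particular, if $T$ is finite then $|T|\le(md)^{O(m^2)}$.
\item \textbf{Markov's inequality} \cite{BE}. On an interval of length $r$, a univariate polynomial $f$ of degree at most $d$ satisfies $\max|f'|\le(2d^2/r)\max|f|$.
\end{enumerate}

\section{Active Learning Multivariate PTFs}\label{sec:upper}
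In this section we prove our main theorem in the following general form.

\begin{theorem}[Theorem~\ref{thm:intro-main}, extended version]\label{thm:main}
Let $B$ be an axis-parallel box with $\mu(B)\ge1-\eps/2$. Suppose that on $B$, $\mu$ has a density between $\lambda/\vol(B)$ and $\Lambda/\vol(B)$, where $\lambda>0$ and $\Lambda\ge1$. A learner that knows $B$ and $\Lambda$ can reliably learn degree-$d$ PTFs under $\mu$ with
\[
O\big(dD\log(\Lambda/\eps)\big)+d^{O(m)}
\]
derivative queries of order at most $d-1$, from a pool of size $O_{m,d}\big(\lambda^{-1}(\Lambda/\eps)^{md}\log\frac{\Lambda}{\eps\delta}\big)$.
\end{theorem}

The idea is as follows. Suppose that most candidates are positive at $x$, but some candidate $q$ is clearly negative there. Walk downhill for $q$ until reaching a local minimum. If we had already asked for the label of that minimum, the answer was negative, since $q$ survived. The majority then changes sign along the walk, and at that place a query halves the candidates.

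The difficulty is that there is a continuum of candidates, each with its own local minima. But whether a point is a local minimum is governed by the signs of the first derivatives. Once those are settled, one bounded set of points serves all candidates. We will prove a robust form of this statement and apply it to each derivative in turn.

\subsection{The Anchor and Search Algorithm}
Fix $\rho\in(0,1)$ and $\beta\in(0,1/6]$, and assume that the pool contains a $\rho$-net. The learner starts with $K=K_0=\{q\in\cP:\|q\|\le2\}$. To \emph{ask} $(\alpha,x)$, for any $x\in I$, it picks a net point $x'$ with $\|x-x'\|_1\le\rho$, queries $\sigma=\sgn(\partial^\alpha p(x'))$, and sets
\[
K\leftarrow\{q\in K:\sigma\,\partial^\alpha q(x)\ge-2\rho\}.
\]
The question $(\alpha,x)$ is \emph{balanced} if each of the two possible updates leaves at most a $\frac12+\beta$ fraction of the volume of the current $K$. The endpoints of our walks are described by the next definition.

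\begin{definition}[Anchors]\label{def:anchor}
A finite set $A\subset I$ is a $\xi$-anchor set for $(K,\alpha)$ if for all $q\in K$, $\sigma\in\{-1,1\}$, and $x\in I$, there are points $y_0,\dots,y_N\in I$ with $y_0=x$ and $y_N\in A$ such that
\begin{enumerate}
\item[(i)] $\sigma\,\partial^\alpha q(y_j)\le\sigma\,\partial^\alpha q(x)+\xi$ for all $j$, and
\item[(ii)] $|\partial^\alpha q'(y_j)-\partial^\alpha q'(y_{j+1})|\le\xi$ for all $j<N$ and all $q'\in K$.
\end{enumerate}
\end{definition}

An anchor set remains one when $K$ shrinks. To verify the definition for $\xi>0$, it is enough to find a connected subset of $I$ that contains $x$, meets $A$, and satisfies the inequality in (i) throughout. Any two points of a connected set are joined within it by a sequence of arbitrarily short steps, so (ii) then follows from \eqref{eq:lip}.

\textbf{Anchor and Search Algorithm:} For each $\alpha$ with $|\alpha|\le d-1$, in order of decreasing $|\alpha|$:
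\begin{enumerate}
\item Choose an anchor set $A$ for $(K,\alpha)$, and ask $(\alpha,z)$ for all $z\in A$.
\item While some question $(\alpha,x)$ is balanced, ask it.
\end{enumerate}

We first bound the total cost of Step 2.

\begin{lemma}\label{lem:count}
After any sequence of questions, $K$ is a body containing $p$. The number of these questions that were balanced when asked is at most $(1+6\beta)\big((D-1)\log(1/\rho)+D+1\big)$.
\end{lemma}
\begin{proof}
By \eqref{eq:lip}, every answer satisfies $\sigma\,\partial^\alpha p(x)\ge-\rho$. Hence $K$ always contains $tp+h$ for all $t\in[0,1]$ and $\|h\|\le\rho$. Taking $t=0,2\rho,4\rho,\dots$ gives at least $1/(2\rho)$ balls of radius $\rho$ in $K$ with disjoint interiors. After $T$ balanced questions we therefore have
\[
\left(\tfrac12+\beta\right)^T\ge\frac{\vol(K)}{\vol(K_0)}\ge\frac1{2\rho}\left(\frac\rho2\right)^D.
\]
The bound follows since $-\log(\frac12+\beta)\ge1-3\beta\ge1/(1+6\beta)$.
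\end{proof}

Next we show that Step 2 stops only when $\alpha$ is settled.

\begin{lemma}\label{lem:search}
Let $A$ be a $\xi$-anchor set for $(K,\alpha)$ with $\xi\ge2\rho$. Suppose that $(\alpha,z)$ has been asked for all $z\in A$, and that no question $(\alpha,y)$ is balanced. Then $\alpha$ is $\tau$-settled on $K$ for $\tau=3D\xi/\beta$.
\end{lemma}
\begin{proof}
Suppose not. Then for some $x\in I$, the functional $q\mapsto\partial^\alpha q(x)$ takes values on $K$ both above $\tau$ and below $-\tau$. Let $\Pr$ refer to a uniformly random $q'\in K$. Choose $\sigma$ with $\Pr[\sigma\,\partial^\alpha q'(x)\ge0]\ge\frac12$, and then $q\in K$ with $\sigma\,\partial^\alpha q(x)<-\tau$. Take $y_0,\dots,y_N$ from Definition~\ref{def:anchor}, and put
\[
\ell_j(q')=\sigma\,\partial^\alpha q'(y_j),\qquad\phi_j=\Pr[\ell_j\ge0].
\]
By (i), $\ell_j(q)<-\tau+\xi\le-\xi-2D\xi/\beta$. Lemma~\ref{lem:slab} thus gives $\Pr[|\ell_j|\le\xi]\le\beta$ for every $j$.

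Since $(\alpha,y_N)$ was asked, either $\ell_N\ge-2\rho$ on $K$ or $\ell_N\le2\rho$ on $K$. The candidate $q$ rules out the first option, so $\phi_N\le\beta<\frac12$. As $\phi_0\ge\frac12$, there is $j$ with $\phi_j\ge\frac12>\phi_{j+1}$. Using (ii) in the second line,
\begin{align*}
\Pr[\ell_j\le2\rho]&\le(1-\phi_j)+\beta\le\tfrac12+\beta,\\
\Pr[\ell_j\ge-2\rho]&\le\Pr[\ell_j>\xi]+\beta\le\phi_{j+1}+\beta\le\tfrac12+\beta.
\end{align*}
So $(\alpha,y_j)$ is balanced, a contradiction.
\end{proof}

\subsection{Finding Anchors}
Settled derivatives agree in sign only where they are not too small, so we must deal with places where a candidate is nearly flat. Call $z\in I$ \emph{$\theta$-flat} for $g\in\cP$ if, for every $i$, either $z_i\in\{0,1\}$ or $|\partial_ig(z)|\le\theta$. The following version of Yomdin's theorem \cite{Yomdin} says that $g$ takes few values at such points.

\begin{lemma}\label{lem:sard}
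There is a number $L$ with $1\le L\le(md)^{O(m^2)}$ such that, for all $g\in\cP$ and $\theta>0$, the values of $g$ at its $\theta$-flat points form a set of measure at most $L\theta$.
\end{lemma}
\begin{proof}
The set $E$ of $\theta$-flat points is compact and semialgebraic. For $t\in g(E)$, let $z(t)$ be the lexicographically least point of $E\cap\{g=t\}$. This map is semialgebraic. After removing finitely many points, $g(E)$ is thus a finite union of open intervals on which each $z_i$ is $C^1$ and either constant or strictly monotone. On these intervals, $z_i(t)\in\{0,1\}$ forces $z_i'(t)=0$. Differentiating $g(z(t))=t$ therefore gives
\[
1=\sum_i\partial_ig(z(t))\,z_i'(t)\le\theta\sum_i|z_i'(t)|.
\]
The set $T_{i,s}=\{t\in g(E):z_i(t)=s\}$ is defined by the formula
\[
\exists z\,\forall z'\ \Big[z\in E,\ \ g(z)=t,\ \ z_i=s,\ \text{ and }\ \big(z'\in E\text{ and }g(z')=t\big)\Rightarrow z\le_{\mathrm{lex}}z'\Big],
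\]
which involves $O(m)$ polynomials of degree at most $d$. For all but finitely many $s$ this set is finite, and then $|T_{i,s}|\le(md)^{O(m^2)}$ by quantifier elimination. Changing variables on each interval of monotonicity,
\[
\vol(g(E))\le\theta\sum_i\int_{g(E)}|z_i'(t)|\,dt\le\theta\sum_i\int_0^1|T_{i,s}|\,ds\le(md)^{O(m^2)}\,\theta.\qedhere
\]
\end{proof}

We can now prove the key lemma. It is important that the number of anchors does not depend on the precision $\eta$, and that the loss in precision is only linear.

\begin{lemma}[Anchor Lemma]\label{lem:anchor}
Let $K\subset\cP$ be a body, $|\alpha|\le d-2$, and $\eta>0$. If $\alpha+e_i$ is $\eta$-settled on $K$ for every $i$, then $(K,\alpha)$ has a $3DL\eta$-anchor set of size at most $(d+1)^m$.
\end{lemma}
\begin{proof}
Choose a center $c$ of $K$ such that the restriction of $\partial^\alpha c$ to each open face of $I$ has only nondegenerate critical points. By Sard's theorem, this property holds after adding almost any linear function to $\partial^\alpha c$. Such a center exists because the centers contain an open set and $\partial^\alpha\cP$ contains all linear functions. Let $A$ consist of these critical points and the vertices of $I$. By B\'ezout's bound,
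\[
|A|\le\sum_{k=0}^m\binom mk2^{m-k}(d-1)^k=(d+1)^m.
\]
The set $A$ contains every local minimum and local maximum of $\partial^\alpha c$ on $I$.

Fix $q\in K$, $\sigma$, and $x$. Put $g=\sigma\,\partial^\alpha q$, $h=\sigma\,\partial^\alpha c$, and $\theta=2D\eta$. By Lemma~\ref{lem:dom}, for all $z\in I$ and all $i$,
\begin{equation}\label{eq:agree}
|\partial_ig(z)|>\theta\quad\Longrightarrow\quad\partial_ig(z)\,\partial_ih(z)>0.
\end{equation}
The interval $(g(x),g(x)+3DL\eta]$ is longer than $L\theta$. By Lemma~\ref{lem:sard}, it contains a number $t$ that is not the value of $g$ at any $\theta$-flat point. Let $U$ be the connected component of $\{y\in I:g(y)\le t\}$ that contains $x$. It suffices to show that $U$ meets $A$.

Let $z$ minimize $h$ on the compact set $U$. Suppose that $g(z)=t$. Then $z$ is not $\theta$-flat, so $0<z_i<1$ and $|\partial_ig(z)|>\theta$ for some $i$. By \eqref{eq:agree}, both $g$ and $h$ strictly decrease along a short segment that leaves $z$ parallel to the $i$th axis. This segment lies in $U$, contradicting the choice of $z$. Hence $g(z)<t$, and $U$ contains a neighborhood of $z$ in $I$. So $z$ is a local minimum of $h$ on $I$, and $z\in A$.
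\end{proof}

Combining these lemmas gives the guarantee of the algorithm.

\begin{proposition}\label{prop:settle}
Let $\tau\in(0,1)$, $\Gamma=9D^2L/\beta$, and $\rho=\tau/\Gamma^d$. Given a $\rho$-net, Anchor and Search finds a body $K\ni p$ on which every $\alpha$ with $|\alpha|\le d-1$ is $\tau$-settled. The number of queries is at most
\[
(1+6\beta)(D-1)\log(1/\tau)+O\big(dD\log(1/\beta)\big)+d^{O(m)}.
\]
\end{proposition}
\begin{proof}
We show by downward induction on $|\alpha|$ that $\alpha$ is $\Gamma^{d-|\alpha|}\rho$-settled once it has been processed.

If $|\alpha|=d-1$, then each $\sigma\,\partial^\alpha q$ is affine, and does not increase along the segment from any point to a minimizing vertex. So the $2^m$ vertices form a $2\rho$-anchor set. Lemma~\ref{lem:search} then settles $\alpha$ at level $6D\rho/\beta\le\Gamma\rho$.

If $|\alpha|\le d-2$, each $\alpha+e_i$ is already $\eta$-settled for $\eta=\Gamma^{d-|\alpha|-1}\rho$. We use the anchors of Lemma~\ref{lem:anchor}, and Lemma~\ref{lem:search} settles $\alpha$ at level $9D^2L\eta/\beta=\Gamma\eta$.

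Step 1 uses at most $D(d+1)^m$ queries in total. Step 2 is bounded by Lemma~\ref{lem:count}, with $\log(1/\rho)=\log(1/\tau)+d\log(1/\beta)+O(dm^2\log(md))$.
\end{proof}

\begin{corollary}\label{cor:margin}
Let $0<\gamma\le2^{-6}$. Given a $\rho$-net for a suitable $\rho=\Theta_{m,d}(\gamma/\log^d(1/\gamma))$, a deterministic learner can correctly label every $x\in I$ with $|p(x)|\ge\gamma\|p\|$ using at most
\[
(D-1)\log(1/\gamma)+O\big(dD\log\log(1/\gamma)\big)+d^{O(m)}
\]
derivative queries.
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:settle} with $\tau=\gamma/2$ and $\beta=1/\log(1/\gamma)$. Label $x$ positive if $q(x)\ge-\tau$ for all $q\in K$, and negative otherwise. Then $p(x)\ge-\tau$ in the first case, and $p(x)\le\tau$ in the second.
\end{proof}

\subsection{Reliable Learning}
Corollary~\ref{cor:margin} does not tell the learner which points have a large margin. To certify labels we use the first derivatives once more. A polynomial that is nearly nonnegative and nearly monotone on a small cube cannot vanish at its middle, unless it is small everywhere.

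\begin{lemma}\label{lem:reliable}
Let $\kappa\in(0,1)$ and $\tau=(\kappa/D^{12})^d$. Let $K\subset\cP$ be a body on which every $\alpha$ with $|\alpha|\le1$ is $\tau$-settled. There are $c\in K$ and $G\subseteq I$ with $\vol(G)\ge1-\kappa$ such that every $p\in K$ with $\|p\|=1$ satisfies $\sgn(p)=\sgn(c)$ on $G$.
\end{lemma}
\begin{proof}
Take a center $c$ for which no $\partial^\alpha c$ with $|\alpha|\le d$ is identically zero. Put $M=4mDd^2/\kappa$ and $r=1/(2mM)$. Let $G$ be the set of $x\in[r,1-r]^m$ such that
\[
\partial^\alpha c(x)\ne0\quad\text{and}\quad|\partial_i\partial^\alpha c(x)|\le M|\partial^\alpha c(x)|\qquad\text{for all }i\text{ and all }|\alpha|\le d.
\]
A nonzero univariate $f$ of degree at most $d$ can have $|f'|>M|f|$ only within distance $d/M$ of one of its complex roots. This is a set of length at most $2d^2/M$. Applying this on axis-parallel lines gives $\vol(I\setminus G)\le2mr+2mDd^2/M\le\kappa$.

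Fix $x\in G$, and let $C=x+[-r,r]^m\subseteq I$. For $y\in C$ and $|\alpha|\le1$, Taylor's formula gives
\[
|\partial^\alpha c(y)-\partial^\alpha c(x)|\le(e^{mMr}-1)\,|\partial^\alpha c(x)|<|\partial^\alpha c(x)|.
\]
So $c$ and its first derivatives have no zeros in $C$. Let $\sigma=\sgn(c(x))$, $\sigma_i=\sgn(\sigma\,\partial_ic(x))$, $f=\sigma p$, and $\theta=2D\tau$. By Lemma~\ref{lem:dom}, we have $f\ge-\theta$ and $\sigma_i\,\partial_if\ge-\theta$ on $C$.

Suppose that $f(x)\le0$. On the cube $C'=\{x-\sum_it_i\sigma_ie_i:t\in[0,r]^m\}$ we then have $-\theta\le f\le f(x)+mr\theta\le\theta$. Applying Markov's inequality repeatedly on $C'$ gives $|\partial^\alpha p(x)|\le(2d^2/r)^d\theta$ for all $\alpha$. Each derivative of $p$ has a Taylor expansion at $x$ with at most $D$ terms, and $2d^2/r=16m^2Dd^4/\kappa\le D^{10}/\kappa$. Therefore
\[
\|p\|\le2D^2\tau\,(D^{10}/\kappa)^d=2D^{2-2d}<1,
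\]
a contradiction. Hence $\sigma p(x)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Translating and positively rescaling the coordinates preserves the sign of every derivative, so assume $B=I$. Let $\kappa=\eps/(2\Lambda)$, $\tau=(\kappa/D^{12})^d$, and $\beta=1/6$. Take $\rho=\Theta_{m,d}(\kappa^d)$ from Proposition~\ref{prop:settle}. Divide $I$ into $N=\lceil m/\rho\rceil^m$ equal cubes. Each has mass at least $\lambda/N$, so a pool of at least $(N/\lambda)\ln(N/\delta)$ points meets all of them with probability at least $1-\delta$.

If the pool misses a cube, the learner abstains everywhere. Otherwise the pool contains a $\rho$-net. The learner runs Anchor and Search, takes $c$ and $G$ from Lemma~\ref{lem:reliable}, predicts $\sgn(c)$ on $G$, and abstains elsewhere. It is never wrong, and it abstains on mass at most $\eps/2+\Lambda\kappa=\eps$. The query bound follows from Proposition~\ref{prop:settle}.
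\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro-main}]
For the cube, take $\lambda=\Lambda=1$. For the standard Gaussian, take $B=[-w,w]^m$ with $w^2=2\ln(4m/\eps)$. Then we may use $\Lambda=w^m$ and $\lambda=(\eps/4m)^m$. Since $m\ln(w^2)\le w^2+m\ln m$, we have $\log\Lambda=O(\log(1/\eps)+m\log m)$. The contribution of $m\log m$ is absorbed in $d^{O(m)}$.
\end{proof}

The same argument covers any fixed finite mixture of nondegenerate Gaussians, with constants depending on the mixture. The algorithm also tolerates noise. The analysis uses only the inequality $\sigma\,\partial^\alpha p(x)\ge-\rho$. Either both values of $\sigma$ satisfy it, or all points of $I$ within distance $\rho$ of $x$ have the same true answer. Suppose that answers are flipped independently with probability at most $\zeta<1/2$. With a correspondingly larger pool, each of our $Q$ questions can be decided by a majority over $O(\log(Q/\delta)/(1-2\zeta)^2)$ unused nearby points. All guarantees then hold except with additional probability $\delta$.

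\section{Quadratics in High Dimensions}\label{sec:quad}
A quadratic can have $2^m$ local minima on the cube. We now show that it is enough to visit one point in place of all of them.

\begin{theorem}\label{thm:quad}
Under the assumptions of Theorem~\ref{thm:main}, quadratics can be reliably learned with $O(m^2\log(m\Lambda/\eps))$ derivative queries of order at most two, from a pool of size $\lambda^{-1}(m\Lambda/\eps)^{O(m)}\log(1/\delta)$.
\end{theorem}

The reason is that the signs of the gradient nearly determine a quadratic. After the monotone coordinates are fixed, the only freedom left is to add a constant and to rescale blocks of variables that do not interact.

\begin{lemma}\label{lem:two}
Let $d=2$, and let $K\subseteq K_0$ be a body on which each $e_i$ is $\eta$-settled. If $\nu=(2D\eta)^{1/3}\in(0,1]$, then $(K,0)$ has an $O(m^2D\nu)$-anchor set of size at most two.
\end{lemma}
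\begin{proof}
We find one anchor $z$ that serves for $\sigma=1$. The same argument applied to $-K$ gives the other. Let $c$ be a center of $K$.

\emph{Monotone coordinates.} Call $i$ \emph{free} if $\partial_ic$ takes values on $I$ both above $\nu$ and below $-\nu$. Define a face $F$ of $I$ by fixing each of the other coordinates: set $x_i=0$ if $\partial_ic\ge-\nu$ on $I$, and $x_i=1$ otherwise. By Lemma~\ref{lem:dom}, every $q\in K$ has $\partial_iq\ge-4D\nu$ on $I$ in the first case, and $\partial_iq\le4D\nu$ in the second. Hence $q\le q(x)+4mD\nu$ along the segment from any $x\in I$ to its projection $\bar x$ on $F$.

\emph{Free coordinates.} Let $q\in K$ and let $i$ be free. We claim that for some $\omega_i\in[0,3D]$,
\begin{equation}\label{eq:prop}
|\partial_iq-\omega_i\,\partial_ic|\le12\nu^2\quad\text{on }I.
\end{equation}
Choose $y^+,y^-\in I$ with $\partial_ic(y^\pm)=\pm\nu$. Take $\omega_i$ from Lemma~\ref{lem:dom} applied at $y^+$, and consider the affine function $g=\partial_iq-\omega_i\,\partial_ic$. By that lemma, $|g|\le\nu^3$ at $y^+$ and at every zero of $\partial_ic$ in $I$. The midpoint of $y^+$ and $y^-$ is such a zero, so $|g(y^-)|\le3\nu^3$. Given $y\in I$, put $t=\nu/(\nu+|\partial_ic(y)|)\ge\nu/3$. One of the two points $ty+(1-t)y^\pm$ is a zero of $\partial_ic$. Thus $|g(y)|\le4\nu^3/t\le12\nu^2$, as claimed.

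\emph{Blocks.} Write $c_{ij}$ and $q_{ij}$ for the second derivatives, which are constants. By \eqref{eq:prop}, $|q_{ij}-\omega_ic_{ij}|\le24\nu^2$. Since Hessians are symmetric, $|\omega_i-\omega_j|\,|c_{ij}|\le48\nu^2$ for free $i$ and $j$. Join two free coordinates if $|c_{ij}|>\nu$, and call the connected components of this graph \emph{blocks}. For each block $J$ there is then $\omega_J(q)\in[0,3D]$ within $48m\nu$ of all $\omega_i$ with $i\in J$.

Let $c_J$ be the sum of the terms of $c|_F$ that involve only variables in $J$, shifted by a constant so that its minimum on $F$ is zero. The blocks are disjoint, so all the $c_J$ vanish at some common point $z\in F$. Neither the blocks nor $z$ depend on $q$. For $i\in J$ we have $|\partial_ic-\partial_ic_J|\le m\nu$ on $F$. Together with \eqref{eq:prop} and $|\partial_ic|\le2$, this gives $|\partial_iq-\omega_J(q)\,\partial_ic_J|=O(mD\nu)$ on $F$. Integrating from $z$,
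\begin{equation}\label{eq:blocks}
\Big|q(y)-q(z)-\sum_J\omega_J(q)\,c_J(y)\Big|=O(m^2D\nu)\qquad\text{for all }q\in K,\ y\in F.
\end{equation}

\emph{The walk.} Given $x$, first move to $\bar x$ in short steps. By the intermediate value theorem in each block, for every $t\in[0,1]$ there is $y(t)\in F$ with $c_J(y(t))=t\,c_J(\bar x)$ for all $J$. Take $y(1)=\bar x$ and $y(0)=z$. Continue the walk through the points $y(t)$, with $t$ decreasing from $1$ to $0$ in sufficiently small steps. Consecutive points need not be close to each other. However, $0\le\omega_J\le3D$ and $c_J(\bar x)\ge0$, so \eqref{eq:blocks} gives both conditions of Definition~\ref{def:anchor} with $\xi=O(m^2D\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Take $\kappa$, $\tau$, and $\beta=1/6$ as in the proof of Theorem~\ref{thm:main}. First ask each second derivative at one point. This gives signs $\sigma_{ij}$ with $\sigma_{ij}q_{ij}\ge-2\rho$ for all $q\in K$. Fix $i$, and consider the vertex whose $j$th coordinate is $0$ if $\sigma_{ij}=1$ and $1$ otherwise. Along the segment from any point to this vertex, $\partial_iq$ increases by at most $2m\rho$. The opposite vertex does the same for $-\partial_iq$. These two vertices therefore form a $2m\rho$-anchor set for $(K,e_i)$.

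Run Anchor and Search with these anchors. By Lemma~\ref{lem:search}, each $e_i$ becomes $36mD\rho$-settled. For $\alpha=0$, use the anchors of Lemma~\ref{lem:two}, so that it becomes $O(m^2D^2(mD^2\rho)^{1/3})$-settled. Since $D=O(m^2)$, both levels are at most $\tau$ for some $\rho=(\tau/m)^{O(1)}$. By Lemma~\ref{lem:count}, the total number of queries is $O(m^2\log(1/\rho))=O(m^2\log(m\Lambda/\eps))$. The rest of the proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
In this section, an active learner may be randomized, makes at most $Q$ queries, and must succeed with probability $2/3$ on every target. Except in Theorem~\ref{thm:pool}, the bounds hold even if it may query any point in the support of $\mu$.

\subsection{Dependence on Accuracy}
We begin with a packing bound in the style of \cite{KMT93}.

\begin{proposition}\label{prop:packing}
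Even with arbitrary yes/no questions, active learning under the uniform distribution on $I$ requires $Q\ge(D-1)\log(1/\eps)-O_{m,d}(1)$. Labeling all $x\in I$ with $|p(x)|\ge\gamma\|p\|$ requires $Q\ge(D-1)\log(1/\gamma)-O_{m,d}(1)$.
\end{proposition}
\begin{proof}
Constants here depend on $m$ and $d$. Let $p_0=\prod_{j=1}^d(x_1-\frac j{d+1})$, and let $Z$ be its zero set in $I$. Any member of $\cP$ that vanishes on $Z$ is a scalar multiple of $p_0$. So $\max_Z|h|$ is a norm on a linear complement $W$ of $\R p_0$, and $\dim W=D-1$. By equivalence of norms and \eqref{eq:lip}, there are constants $a>0$ and $0<r<\frac1{2(d+1)}$ with the following property. For each $h\in W$ there is $z\in Z$ such that $|h|\ge a\|h\|$ on $V=I\cap(z+[-2r,2r]^m)$.

Let $g,g'\in W$ lie in a ball of sufficiently small constant radius around $0$. Put $h=(g-g')/2$ and $\bar p=p_0+(g+g')/2$, and take $z$ and $V$ as above. On each line through $V$ parallel to $e_1$, the polynomial $\bar p$ changes sign between $x_1=z_1-r$ and $x_1=z_1+r$. Since $\|\bar p\|=O(1)$, it follows that $|\bar p|\le a\|h\|/2$ on a subset of $V$ of volume $\Omega(\|h\|)$. On this subset, $p_0+g=\bar p+h$ and $p_0+g'=\bar p-h$ have opposite signs and absolute values at least $a\|h\|/2$.

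For a large constant $C$, take a $C\eps$-separated subset of the ball of size $N=\Omega(\eps^{-(D-1)})$. No classifier has error at most $\eps$ for two of the corresponding targets. With its pool and coins fixed, the learner has at most $2^Q$ outputs, so $2^Q\ge2N/3$. The same argument with $\gamma$ in place of $\eps$ proves the second claim.
\end{proof}

\subsection{Dependence on Dimension}
The remaining bounds hide a small region that no query from outside it can detect. We record the standard argument once.

\begin{lemma}\label{lem:needle}
Let $p_1,\dots,p_N$ be targets whose classifiers pairwise disagree on mass greater than $2\eps$, and let $R_1,\dots,R_N$ be disjoint sets. Fix a default answer for every query. Suppose that, with probability at least $5/6$ over the pool, the following holds for all $j$: under $p_j$, every available query at a point outside $R_j$ gets its default answer. Then active learning requires $Q\ge N/2-1$.
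\end{lemma}
\begin{proof}
Fix such a pool and the learner's coins, and give it default answers. Its first $Q$ queries touch at most $Q$ of the sets $R_j$. On all other targets it runs identically, and its output is accurate for at most one of them. So for uniformly random $j$ it succeeds with probability at most $\frac16+\frac{Q+1}N$.
\end{proof}

For example, the targets $(x_1-a)^2-\eps^2$ show that labels alone require $\Omega(1/\eps)$ queries on the cube. To defeat derivative queries, we use the fact that the signs of all derivatives need not reveal which local minimum is the lowest.

\begin{lemma}\label{lem:twins}
Let $d\ge3$ and $k=\max(2,\lfloor(d/4)^{1/3}\rfloor)$. There are univariate polynomials $f_1,\dots,f_k$ of degree at most $d$ and distinct $t_1,\dots,t_k\in[0,1]$ such that:
\begin{enumerate}
\item $f_j(t_j)=0$, and $f_j>0$ on the rest of $[0,1]$;
\item for all $i\ge1$ and $t\in[0,1]$, $\sgn(f_j^{(i)}(t))$ does not depend on $j$.
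\end{enumerate}
\end{lemma}
\begin{proof}
For $k=2$, put $v=20t-9\in[-9,11]$ and consider $-v^2+bv^3$ with $b\in\{\frac1{40},\frac1{60}\}$. In both cases the first derivative has the sign of $-v$, the second is negative, and the third is positive. By concavity, the minimum is at an endpoint. It is attained only at $t=0$ for $b=\frac1{40}$, and only at $t=1$ for $b=\frac1{60}$. Subtract the minimum values.

Now suppose $4k^3\le d$. Take distinct $t_j\in(0,1)$ and put $w=\prod_j(t-t_j)^2$. By Rolle's theorem, for $1\le i<2k$ the derivative $w^{(i)}$ has $2k-i$ simple roots, all in $(0,1)$. Let $E$ be $(1+t)^d$ minus its remainder on division by $w$, and put $f=w+bE$. For small enough $b>0$, the following hold on $[0,1]$:
\begin{itemize}
\item $f/w$ is a positive polynomial;
\item $f^{(i)}$ has exactly $2k-i$ roots, all simple, for $1\le i<2k$;
\item $f^{(i)}>0$ for $2k\le i\le d$.
\end{itemize}
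The $t_j$ and the maxima between them account for all roots of $f'$. So the local minima of $f$ on $[0,1]$ are exactly the $t_j$.

Let $Z$ be the set of all the roots in the second item. It contains each $t_j$, and $|Z|<2k^2$. Hermite interpolation gives $g_j$ of degree less than $2k|Z|\le d$ whose derivatives of orders $1,\dots,2k-1$ vanish on $Z$, with $g_j(t_j)=0$ and $g_j=1$ on the rest of $Z$. For $1\le i\le d$, the ratio $g_j^{(i)}/f^{(i)}$ extends continuously to $[0,1]$. Hence for small $b'>0$, each derivative of $f_j=f+b'g_j$ of order $i\ge1$ has the same signs and zeros on $[0,1]$ as $f^{(i)}$. In particular, the local minima of $f_j$ are $t_1,\dots,t_k$. Its value is $0$ at $t_j$ and $b'$ at the others.
\end{proof}

\begin{theorem}\label{thm:exp}
Let $d\ge3$, and let $k$ be as in Lemma~\ref{lem:twins}. There is $a_d>0$ such that, for all $m$ and all $\eps<(a_d/m)^m$, active learning degree-$d$ PTFs under the uniform distribution on $I$ requires $Q\ge k^m/2-1$ derivative queries.
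\end{theorem}
\begin{proof}
Choose $\theta>0$ so small that the sets $\{t\in[0,1]:f_j(t)<\theta\}$ are disjoint. For $\mathbf j\in\{1,\dots,k\}^m$, put
\[
p_{\mathbf j}(x)=\sum_{i=1}^mf_{j_i}(x_i)-\theta,\qquad R_{\mathbf j}=\{x\in I:p_{\mathbf j}(x)<0\}.
\]
The sets $R_{\mathbf j}$ are disjoint. Since the $f_j$ are Lipschitz, each $R_{\mathbf j}$ contains a cube of side $a_d/m$. All mixed derivatives vanish, and the signs of the other derivatives of positive order do not depend on $\mathbf j$. Labels outside $R_{\mathbf j}$ are positive. Apply Lemma~\ref{lem:needle}.
\end{proof}

\subsection{Perfect Learning and Small Pools}
We now work in the unit square, with coordinates $(x,y)$ and $u=x-y$. For $0<b\le1$, $0<s\le\frac18$, and $a\in[\frac14,\frac34]$, let
\[
g_a=u^2+b\big((x-a)^2-s^2\big),\qquad E_a=\{g_a<0\}.
\]
The set $E_a$ is an ellipse along the diagonal. It has area $\pi s^2\sqrt b$, and lies in the square and in the strip $|x-a|<s$. Its thickness scales as $\sqrt b$, but it affects the signs of the gradient only in a strip whose thickness scales as $b$.

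\begin{theorem}[Theorem~\ref{thm:intro-pool}, extended version]\label{thm:pool}
Consider bivariate quadratics with all derivative queries, and a pool of $n$ uniform points in the square.
\begin{enumerate}
\item Active learning requires $Q\ge\frac1{15}\eps^{-1/2}n^{-1/4}-1$.
\item Every perfect learner makes $\Omega(n^{1/4})$ expected queries on the target $(x-y)^2$.
\item With $\poly(n)$ additional uniform points, the original $n$ points can be labeled without error using $O(\log n)$ expected queries.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $b=1/(12n)$. With probability at least $5/6$, the pool avoids the strip $|u|\le b$. Outside this strip, $\partial_xg_a=2u+2b(x-a)$ has the sign of $u$. Also $\partial_yg_a=-2u$, and the Hessian of $g_a$ has the same signs as that of $u^2$. So on such a pool, $g_a$ and $u^2$ give the same answer to every query outside $E_a$. Spacing the values of $a$ by $2s$ gives $N\ge1/(4s)$ disjoint ellipses.

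For the first claim, take $s=\eps^{1/2}(12n)^{1/4}$, so that each ellipse has area $\pi\eps$. Lemma~\ref{lem:needle} gives $Q\ge1/(8s)-1$. This inequality also holds trivially if $s>1/8$.

For the second, let $n$ be large and choose $s=\Theta(n^{-1/4})$ so that each ellipse has area $1/n$. For each $a$, the pool avoids the strip and meets $E_a$ with probability at least $1-\frac1e-\frac16>0.4$. In that case a perfect learner with target $u^2$ must query a point of $E_a$. Otherwise it would give the same output for $g_a$, which labels the pool differently. The expected number of queries is thus at least $0.4N$.

For the third, apply Theorem~\ref{thm:main} to the additional points with $\eps=\delta=1/(3n)$. Then ask for the labels of the original points on which the classifier abstains. There is at most one such point in expectation.
\end{proof}

In particular, polylogarithmic query complexity requires a pool of size $\eps^{-2+o(1)}$, although $O(1/\eps)$ points suffice for passive learning.

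\subsection{Further Lower Bounds}
We close by showing that neither the order $d-1$ nor the box in Theorem~\ref{thm:main} can be dispensed with. For the first, we hide the same ellipse behind a root of high multiplicity.

\begin{theorem}\label{thm:order}
Under the uniform distribution on the square, active learning degree-$d$ PTFs without queries of order $d-1$ requires $\Omega_d(\eps^{-1/2})$ derivative queries as $\eps\to0$.
\end{theorem}
\begin{proof}
Put $v=x-a$ and $p_a=u^{d-2}g_a=u^d+b\,u^{d-2}(v^2-s^2)$. In the coordinates $(u,v)$ we have $\partial_x=\partial_u+\partial_v$ and $\partial_y=-\partial_u$. For $|\alpha|\le d-2$, the product rule gives
\[
\partial^\alpha p_a=(-1)^{\alpha_2}\,u^{d-2-|\alpha|}\Big(A_1u^2+bA_2\,uv+bA_3(v^2-s^2)\Big),
\]
where $A_1,A_3\ge1$ and $A_2$ depends only on $\alpha$ and $d$. Fix $b=b(d)\le1$ so small that $bA_2^2<3$ for all such $\alpha$. If $|v|\ge2s$, the bracket is at least $u^2-b|A_2uv|+\frac34bv^2>0$. So outside $R_a=\{|x-a|<2s\}$, the answers of order at most $d-2$ do not depend on $a$. Derivatives of order at least $d$ are constants that do not depend on $a$.

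Up to a null set, $\sgn(p_a)$ differs from $\sgn(u^{d-2})$ exactly on $E_a$. Take $s^2=\eps/\sqrt b$, space the values of $a$ by $4s$, and apply Lemma~\ref{lem:needle}.
\end{proof}

\begin{theorem}\label{thm:box}
Let $C\subset\R^m$ be a convex body that is not an axis-parallel box. Under the uniform distribution on $C$, active learning quadratics requires $\Omega_C(\eps^{-1/(2m)})$ derivative queries as $\eps\to0$.
\end{theorem}
\begin{proof}
By convexity, $C$ misses a vertex of its bounding box. After translating and reflecting coordinates, we may assume that $\max_{x\in C}x_i=0$ for every $i$ and that $0\notin C$. For $z\in(0,\infty)^m$, let $\Pi(z)$ be the nearest point of $C$. The map $\Pi$ is continuous, and
\begin{equation}\label{eq:proj}
\langle z-\Pi(z),\,x-\Pi(z)\rangle\le0\qquad\text{for all }x\in C.
\end{equation}
It is not constant. If it had constant value $y$, then letting $z_i\to\infty$ in \eqref{eq:proj} would give $x_i\le y_i$ for all $x\in C$ and all $i$. This would force $y=0$, which is not in $C$. So some closed segment in $(0,\infty)^m$ has an image of positive diameter. On this segment we can choose $\Omega_C(1/s)$ points $z$ whose images are pairwise at least $2s$ apart. For each of them, put
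\[
p_z(x)=\|x-z\|_2^2-\|\Pi(z)-z\|_2^2-s^2,\qquad R_z=\{x\in C:p_z(x)<0\}.
\]
All first derivatives of $p_z$ are negative on $C$, and the higher ones do not depend on $z$. By \eqref{eq:proj}, $p_z(x)\ge\|x-\Pi(z)\|_2^2-s^2$ on $C$, so the sets $R_z$ are disjoint. The $p_z$ are uniformly Lipschitz on $C$, and $p_z(\Pi(z))=-s^2$. Hence for small $s$, $R_z$ contains the copy of $C$ shrunk toward $\Pi(z)$ by a factor $\Theta_C(s^2)$, and so has mass $\Omega_C(s^{2m})$. Take $s=\Theta_C(\eps^{1/(2m)})$ so that this mass exceeds $\eps$, and apply Lemma~\ref{lem:needle}.
\end{proof}

\end{document}
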